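\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sharp Last-Iterate Rates of Bregman Alternating Projections\\ for Gromov--Wasserstein Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman alternating projected gradient with the KL divergence (KL-BAPG) treats the nonconvex Gromov--Wasserstein (GW) problem with one row scaling and one column scaling per iteration. Zhang and Uribe proved that a guarded increasing-penalty version is asymptotically feasible, has best-iterate squared residual $O(1/\log N)$, and has a stationary accumulation point under a support assumption. We determine the worst-case rate of the last iterate. With steps $\alpha_t\asymp t^{-2/3}$ and no guard, the iterates converge to a stationary point at rate $O(t^{-1/3})$ on every instance, and the best-iterate squared residual is $O(1/N)$. No support assumption, strict complementarity or isolation of the limit is needed. The exponent $1/3$ is optimal: on one explicit $3\times3$ instance, no nondecreasing penalty sequence, adaptive or not, attains $o(t^{-1/3})$. For steps $t^{-\beta}$ with $1/2<\beta<1$, the exact worst-case exponent is $\min\{1-\beta,2\beta-1\}$. For the guarded method itself, we prove the last-iterate rate $O(1/\log t)$ and the residual bound $O(1/\log^3N)$, and show that both are sharp.
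\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) problem matches two weighted point sets by comparing the pairwise relations inside each of them \cite{memoli,peyre}. In the discrete case it is an indefinite quadratic program over the transport polytope. Most solvers enforce the two marginals through an inner routine \cite{peyre,xu,liang}. The KL-BAPG method of Li et al.\ \cite{li} enforces them in turn, which gives a single loop of explicit updates. With a fixed penalty, however, its iterates generally stay infeasible.

Zhang and Uribe \cite{zu} let the penalty increase, subject to a guard that limits the projective diameter of the iterates to logarithmic growth. For the resulting method, A-KL-BAPG, they prove asymptotic feasibility and a best-iterate bound $O(1/\log N)$ for a weighted squared residual. The weights vanish at the boundary, so a small residual does not imply stationarity \cite{spurious}. They obtain a stationary accumulation point by assuming a sign condition on the vanishing entries, and leave open whole-sequence convergence and the weakening of that assumption.

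More is known when the projection onto the polytope is exact. Selection dynamics for a quadratic form on the simplex converge \cite{losert}, with the classical general rate $O(t^{-1/2})$ in discrete time \cite{lyubich}. Chen and So \cite{chenso} prove that entropic projected gradient converges to a stationary point for subanalytic objectives on polyhedra, and obtain a linear rate under conditions that include strict complementarity. Chen, Fan and So \cite{chenfanso} extend the convergence result to other kernels and to mirror flow. These results do not cover the infeasible iterates of KL-BAPG. Methods that interleave gradient steps with single Sinkhorn scalings have been analyzed for convex objectives \cite{ballu} and linear ones \cite{chizat}. In particular, Chizat \cite{chizat} identifies a marginal error of the order of the step size along the regularization path of annealed Sinkhorn.

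In this paper we find how fast KL-BAPG converges when the penalty increases. Two effects compete. Small steps are slow to empty an entry whose limiting multiplier is zero. Large steps leave a marginal error that pushes the iterates along the stationary set. For $\alpha_t\asymp t^{-\beta}$ these effects have sizes $t^{-(1-\beta)}$ and $t^{-(2\beta-1)}$. We show that both occur and that no instance is slower.

Our main contributions are:
\begin{itemize}
\item \textbf{Last-iterate rates without a guard or a support assumption.} For every nonsummable step sequence that is $O(t^{-2/3})$, the distance to a stationary point is $O(1/\sum_{k<t}\alpha_k)$. This gives $O(t^{-1/3})$ for a plain power schedule, with squared residual $O(1/N)$. It also applies to A-KL-BAPG as published.
\item \textbf{Matching lower bounds.} One $3\times3$ instance shows that the distance rates for the power schedules and for A-KL-BAPG are exact, and that no increasing-penalty rule beats $t^{-1/3}$.
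\item \textbf{Two estimates of independent use.} The first bounds the marginal error of perturbed Sinkhorn scaling without reference to the projective diameter. The second shows that entropic mirror flow for an indefinite GW objective converges at rate $O(1/s)$, even with gradient errors $O(s^{-2})$. The \L ojasiewicz length argument gives only $O(s^{-1/2})$.
\end{itemize}

\section{Problem Formulation, Algorithms and Main Results}

We follow the notation of \cite{zu}. Let $n,m\ge2$, let $D_X\in\mathbb R^{n\times n}$ and $D_Y\in\mathbb R^{m\times m}$ be symmetric, and let $\mu,\nu$ be probability vectors with positive entries. Put $\cC_1=\{X\ge0:X\one=\mu\}$, $\cC_2=\{X\ge0:X^\top\one=\nu\}$ and $\cC=\cC_1\cap\cC_2$. The problem is
\begin{equation}\label{eq:gw}
\min_{X\in\cC}F(X),\qquad F(X)=-\ip{X}{G(X)},\qquad G(X)=D_XXD_Y.
\end{equation}
The gradient $\nabla F=-2G$ is linear and self-adjoint. The stationary set is
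\[
\cX=\{x\in\cC:\ip{\nabla F(x)}{y-x}\ge0\text{ for all }y\in\cC\}.
\]
Let $M_G$ bound $\|G(X)\|_\infty$ on $\cC_1\cup\cC_2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, quotients, and scalar functions of matrices are entrywise. The KL divergence is $D_h(u,v)=\sum_{ij}(u_{ij}\log(u_{ij}/v_{ij})-u_{ij}+v_{ij})$.

\subsection{Algorithms}

Given $w^0>0$ and steps $\alpha_t>0$, that is, penalties $\rho_t=1/\alpha_t$, KL-BAPG \cite{li} iterates
\begin{equation}\label{eq:bapg}
\pi^{t+1}_{ij}=\mu_i\frac{w^t_{ij}\exp(\alpha_tG_{ij}(w^t))}{\sum_lw^t_{il}\exp(\alpha_tG_{il}(w^t))},\qquad
w^{t+1}_{ij}=\nu_j\frac{\pi^{t+1}_{ij}\exp(\alpha_tG_{ij}(\pi^{t+1}))}{\sum_k\pi^{t+1}_{kj}\exp(\alpha_tG_{kj}(\pi^{t+1}))}.
\end{equation}
All iterates are positive, and $\pi^t\in\cC_1$, $w^t\in\cC_2$ for $t\ge1$. Since $w^0$ is arbitrary, any finite burn-in can be absorbed into it. We single out two step rules.

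\paragraph{Power schedule.} Here $\alpha_t=\alpha_0(t+1)^{-\beta}$, with any $\alpha_0>0$ and $\beta\in(1/2,1)$. There is no line search.

\paragraph{A-KL-BAPG.} Algorithm 1 of \cite{zu} has parameters $a\in(0,2/3)$ and $\beta\in(2/3+a/2,1)$. After a burn-in, it backtracks the step so as to maintain
\begin{equation}\label{eq:guard}
\Delta(w^t)\le\Delta(w^0)+a\log(t+1),\qquad \Delta(X)=\max_{i,i',j,j'}\log\frac{X_{ij}X_{i'j'}}{X_{ij'}X_{i'j}}.
\end{equation}
By \cite[Lemma 7]{zu}, the accepted steps are nonincreasing, and there are $c_-,c_+>0$ such that
\begin{equation}\label{eq:accepted}
c_-/(t+2)\le\alpha_t\le c_+(t+1)^{-\beta}\qquad\text{for all large }t.
\end{equation}
We use no other property of the method.

\subsection{Main Results}

For a point $\bar x\in\cX$, define the cumulative step, the row error and the last-iterate error by
\[
s_t=\sum_{k<t}\alpha_k,\qquad e^t=w^t\one-\mu,\qquad d_t=\|w^t-\bar x\|_F+\|\pi^{t+1}-\bar x\|_F.
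\]
The corrected residual of \cite{zu} and its weighted norm are
\[
R_t=\rho_t(\log w^t-\log w^{t+1})+G(\pi^{t+1})-G(w^t),\qquad
\|U\|_{M_t}^2=\sum_{ij}\min\{w^t_{ij},w^{t+1}_{ij}\}U_{ij}^2.
\]
All rates are asymptotic. Their constants may depend on the instance, the initialization and the step sequence.

\begin{theorem}[Last-iterate rate]\label{thm:upper}
Consider any instance of \eqref{eq:gw} and any $w^0>0$. Suppose that $\sum_t\alpha_t=\infty$ and $\alpha_t=O(t^{-\beta})$ for some $\beta\in(1/2,1]$. Put
\[
\gamma=\frac{2\beta-1}{1-\beta}\quad\text{if }\beta<\tfrac23,\qquad\qquad\gamma=1\quad\text{if }\beta\ge\tfrac23.
\]
Then the iterates \eqref{eq:bapg} have the following properties:
\begin{enumerate}
\item $\|w^t\one-\mu\|_1+\|(\pi^{t+1})^\top\one-\nu\|_1=O(t^{-\beta})$;
\item there is $\bar x\in\cX$ such that $d_t=O(s_t^{-\gamma})$.
\end{enumerate}
\end{theorem}

The steps need not be monotone. The Euclidean projected-gradient residual is Lipschitz and vanishes at $\bar x$, so it too is $O(s_t^{-\gamma})$ at the last iterate.

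\begin{corollary}[Rates for the two step rules]\label{cor:rates}
On every instance, both step rules converge to a point of $\cX$. Moreover:
\begin{enumerate}
\item the power schedule has $d_t=O(t^{-\min\{1-\beta,\,2\beta-1\}})$ and $\min_{t<N}\|R_t\|_{M_t}^2=O(N^{-\min\{1,\,3-3\beta\}})$, which for $\beta=2/3$ are $O(t^{-1/3})$ and $O(1/N)$;
\item A-KL-BAPG has $d_t=O(1/\log t)$ and $\min_{t<N}\|R_t\|_{M_t}^2=O(1/\log^3N)$.
\end{enumerate}
\end{corollary}

Part 2 contains the conclusions of Theorems 1 and 2 of \cite{zu}, without their Assumption 1. The next theorem shows that the distance rates cannot be improved.

\begin{theorem}[Optimality]\label{thm:lower}
There is an instance with $n=m=3$ on which the following hold for every $w^0>0$:
\begin{enumerate}
\item for every nonincreasing sequence of positive steps and every $\bar x\in\cX$, we have $\limsup_{t\to\infty}t^{1/3}d_t>0$;
\item every power schedule has $d_t=\Theta(t^{-\min\{1-\beta,\,2\beta-1\}})$ and $\|R_t\|_{M_t}^2=\Omega(t^{-(3-3\beta)})$;
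\item A-KL-BAPG, with any admissible parameters, has $d_t=\Theta(1/\log t)$ and $\|R_t\|_{M_t}^2=\Omega(1/\log^3t)$.
\end{enumerate}
In parts 2 and 3, $\bar x$ is the limit of the iterates.
\end{theorem}

Because the instance is fixed, part 1 also covers rules that choose an increasing penalty adaptively, even with full knowledge of the data.

\section{Convergence Analysis}\label{sec:analysis}

We derive Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates} from five propositions, which are proved in Appendix~\ref{app}. The first replaces the guard.

\begin{proposition}\label{prop:feas}
If $\alpha_t=O(t^{-\beta})$ for some $\beta\in(0,1]$, then
\[
\|e^t\|_1+\|\log(\pi^{t+1}/w^t)\|_\infty+\|\log(w^{t+1}/w^t)\|_\infty=O(t^{-\beta}).
\]
\end{proposition}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:upper}. Let $\cT$ be the space of matrices with zero row and column sums, so that $\cT^\perp$ consists of the matrices $(a_i+b_j)_{ij}$. The normalizations in \eqref{eq:bapg} change $\log w$ by elements of $\cT^\perp$. Hence
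\begin{equation}\label{eq:cross}
\ip{U}{\log w^{t+1}-\log w^t}=\alpha_t\ip{U}{G(w^t)+G(\pi^{t+1})}\qquad(U\in\cT).
\end{equation}
By Sinkhorn's theorem \cite{sinkhorn}, for each $X>0$ there is a unique positive $\Pi(X)\in\cC$ with $\log\Pi(X)-\log X\in\cT^\perp$. We define a feasible curve, used only in the analysis, by
\[
x(s)=\Pi\Bigl(w^0\odot\exp\Bigl(-\int_0^sg\Bigr)\Bigr),\qquad g(s)=-G(w^t)-G(\pi^{t+1})\quad\text{for }s\in[s_t,s_{t+1}).
\]
For positive $x\in\cC$, put $\|U\|_x^2=\sum_{ij}x_{ij}U_{ij}^2$. Let $P_x$ be the projection with kernel $\cT^\perp$ that is orthogonal for this norm. The curve is an entropic mirror flow \cite{abb} with a gradient error.

\begin{proposition}\label{prop:shadow}
The curve $x$ is continuous and piecewise smooth, $\|x(s_t)-w^t\|_1=O(t^{-\beta})$, and $t^{-\beta}=O(s_{t+1}^{-1-\gamma})$. For some $C_0>0$ and all $s\ge1$ other than the breakpoints $s_t$,
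\begin{equation}\label{eq:flow}
\dot x=-x\odot r,\qquad r=P_xg,\qquad\|g-\nabla F(x)\|_\infty\le\eta(s):=C_0s^{-1-\gamma}.
\end{equation}
\end{proposition}

Write $\sigma(s)=\|P_x\nabla F(x)\|_x$, evaluated at $x=x(s)$.

\begin{proposition}\label{prop:conv}
The curve converges to a point $\bar x\in\cX$, and
\[
|F(x(s))-F(\bar x)|+\int_s^\infty(\sigma^2+\|r\|_x^2)=O(s^{-1-\gamma}),\qquad\|\sqrt{x(s)}-\sqrt{\bar x}\|_F=O(s^{-\gamma/2}).
\]
\end{proposition}

This is a length argument based on a scaled \L ojasiewicz inequality, as in \cite{chenso,chenfanso}, here with the explicit exponent $3/4$. It gives only half of the required exponent for the distance. The main step is to double it.

\begin{proposition}\label{prop:sharp}
$\|x(s)-\bar x\|_F=O(s^{-\gamma})$.
\end{proposition}

The difficulty lies in the flat directions of the limiting face. The curve moves along them only through their coupling with the vanishing entries, and the relevant entries can change over time. We control all such couplings at once by the distance to a convex set adapted to the cycles of the bipartite graph.

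\begin{remark}
The proofs of Propositions~\ref{prop:conv} and~\ref{prop:sharp} use only \eqref{eq:flow}. They therefore apply with $\gamma=1$ to the exact flow $g=\nabla F(x)$, and give it the rate $O(1/s)$ on every instance.
\end{remark}

\begin{proposition}\label{prop:res}
Suppose in addition that the steps are nonincreasing and that $\rho_t=O(t^{\beta'})$ with $\beta\le\beta'\le1$. Then
\[
\sum_{t\ge T}\alpha_t\|R_t\|_{M_t}^2=O\bigl(s_T^{-1-\gamma}+T^{\beta'-2\beta}\bigr).
\]
\end{proposition}

\paragraph{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}.}
Proposition~\ref{prop:feas} gives $\|e^t\|_1+\|\pi^{t+1}-w^t\|_1=O(t^{-\beta})$. Since $w^t\in\cC_2$, part 1 of the theorem follows. Propositions~\ref{prop:shadow}--\ref{prop:sharp} then give $\bar x\in\cX$ with $d_t=O(s_t^{-\gamma}+t^{-\beta})=O(s_t^{-\gamma})$.

For the power schedule, $s_t\asymp t^{1-\beta}$ and $\gamma(1-\beta)=\min\{1-\beta,2\beta-1\}$. With $\beta'=\beta$ and $T=\lceil N/2\rceil$, the bound in Proposition~\ref{prop:res} is $O(N^{-\min\{\beta,2-2\beta\}})$. Dividing by $s_N-s_T\asymp N^{1-\beta}$ gives the residual estimate.

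For A-KL-BAPG, \eqref{eq:accepted} gives $\gamma=1$ and $s_t=\Omega(\log t)$. With $\beta'=1$ and $T=\lceil\sqrt N\rceil$, the bound in Proposition~\ref{prop:res} is $O(1/\log^2N)$. We divide by $s_N-s_T=\Omega(\log N)$.\qed

\subsection{Discussion on Step-Size Schedules}

Table~\ref{tab} compares the guarantees. By Theorem~\ref{thm:lower}, the logarithmic worst-case rate of A-KL-BAPG is a property of the algorithm. Accepting its proposed steps without backtracking would give a polynomial rate. Theorem~\ref{thm:upper} also covers the harmonic schedule $\alpha_t=c/(t+1)$ for every $c>0$, whereas \cite{zu} requires $cM_G<1/12$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Schedule & Marginal error & $\min_{t<N}\|R_t\|_{M_t}^2$ & Worst-case $d_t$\\
\midrule
A-KL-BAPG, as analyzed in \cite{zu} & $O(t^{-\beta+a/2})$ & $O(1/\log N)$ & no bound\\
A-KL-BAPG, this paper & $O(t^{-\beta})$ & $O(1/\log^3N)$ & $\Theta(1/\log t)$\\
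Power, $1/2<\beta<2/3$ & $O(t^{-\beta})$ & $O(1/N)$ & $\Theta(t^{-(2\beta-1)})$\\
Power, $\beta=2/3$ & $O(t^{-2/3})$ & $O(1/N)$ & $\Theta(t^{-1/3})$\\
Power, $2/3<\beta<1$ & $O(t^{-\beta})$ & $O(N^{-(3-3\beta)})$ & $\Theta(t^{-(1-\beta)})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for KL-BAPG with increasing penalties.}\label{tab}
\end{table}

\section{Worst-Case Analysis}\label{sec:lower}

The instance of Theorem~\ref{thm:lower} is
\[
D_X=\begin{pmatrix}3&2&1\\2&2&2\\1&2&5\end{pmatrix},\quad
D_Y=\begin{pmatrix}1&0&0\\0&-1&-1\\0&-1&-2\end{pmatrix},\quad
\mu=\tfrac13(1,1,1)^\top,\quad\nu=\tfrac1{12}(6,5,1)^\top.
\]
If $X$ has columns $X_1,X_2,X_3$, then $G(X)=D_X\,[\,X_1,\ -X_2-X_3,\ -X_2-2X_3\,]$. Since $D_X\mu=(2,2,8/3)^\top$, for $X\in\cC$ we get
\begin{align*}
F(X)&=(2X_2+2X_3-\mu)^\top D_X\mu+X_3^\top D_XX_3\\
&=\mathrm{const}+\tfrac43(X_{32}+X_{33})+(X_{13}-X_{33})^2+2X_{33}^2.
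\end{align*}
This is convex on $\cC$. Thus $\cX$ is the set of minimizers, which is the segment $\{\bar x(y):0\le y\le1/6\}$ with
\begin{equation}\label{eq:segment}
\bar x(y)=\begin{pmatrix}\frac16-y&\frac16+y&0\\[2pt]y&\frac14-y&\frac1{12}\\[2pt]\frac13&0&0\end{pmatrix},\qquad
G(\bar x(y))=\begin{pmatrix}\frac56-y&-\frac76-y&-\frac43-y\\[2pt]1&-1&-\frac76\\[2pt]\frac{11}6+y&-\frac56+y&-1+y\end{pmatrix}.
\end{equation}
With $E_{ij}$ the matrix units, we use three elements of $\cT$:
\begin{equation}\label{eq:cycles}
\begin{aligned}
U_1&=E_{11}-E_{12}+E_{22}-E_{21},&\qquad\ip{U_1}{G(X)}&=(X\one)_1-(X\one)_3,\\
U_2&=E_{13}-E_{12}+E_{22}-E_{23},&\ip{U_2}{G(X)}&=X_{33}-X_{13},\\
U_3&=E_{33}-E_{31}+E_{21}-E_{23},&\ip{U_3}{G(\bar x(y))}&=-\tfrac23.
\end{aligned}
\end{equation}
The first two identities hold for every matrix $X$. The position along the segment is measured by $\theta_t=\ip{U_1}{\log w^t}$. By \eqref{eq:cross}, it changes only through infeasibility:
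\begin{equation}\label{eq:theta}
\theta_{t+1}-\theta_t=\alpha_t(e^t_1-e^t_3).
\end{equation}
The next two propositions quantify the two competing effects.

\begin{proposition}[Drift along the stationary set]\label{prop:drift}
Let the steps be any positive numbers, and suppose that $d_t\to0$ for $\bar x=\bar x(y)$. Then $\alpha_t=O(d_t)$, and there are numbers $\ell_t=O(d_t)$ such that
\begin{equation}\label{eq:drift}
3(\theta_{t+1}-\theta_t)=4y\alpha_t^2-\alpha_t(\ell_{t+1}-\ell_t)+O\bigl(\alpha_t^2d_t+\alpha_t\|e^t\|_1^2\bigr).
\end{equation}
\end{proposition}

\begin{proposition}[A slowly vanishing entry]\label{prop:slow}
Under the hypotheses of Theorem~\ref{thm:upper}, the limit is $\bar x(y)$ with $0<y<1/6$. Moreover $w^t_{13}\sim1/(2s_t)$, $\|R_t\|_{M_t}^2=\Omega(s_t^{-3})$, and $\Delta(w^t)\ge s_t$ for all large $t$.
\end{proposition}

Both propositions and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}.

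\section{Conclusion}

KL-BAPG with steps $t^{-2/3}$ converges to a stationary point of the GW problem at rate $t^{-1/3}$, and no increasing-penalty rule has a better worst-case rate. The guarded method converges without any support assumption, at the worst-case rate $1/\log t$. Our constants depend on the trajectory, so the results are not uniform iteration bounds. The lower bounds concern the distance to the limit, over the class of symmetric matrices considered in \cite{zu}. We do not know whether they persist for metric matrices, or whether the residual bound $O(1/N)$ is sharp for $\beta<2/3$.

\appendix
\section{Proofs}\label{app}

The letter $C$ denotes a constant that may change from line to line. Differential inequalities concern locally Lipschitz functions and hold almost everywhere.

\subsection{Marginal Feasibility without a Guard}

Consider one iteration \eqref{eq:bapg} with step $\alpha$, from a positive $w\in\cC_2$ to $w^+$. Let $e,e^+$ be the row errors, and put $\xi_i=e_i/\mu_i$. The row step multiplies $w_{ij}/(1+\xi_i)$ by a factor whose logarithm is at most $2M_G\alpha$ in absolute value. Therefore
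\begin{equation}\label{eq:onestep}
w^+_{ij}=\frac{\nu_jw_{ij}\lambda_{ij}}{Z_j},\qquad Z_j=\sum_kw_{kj}\lambda_{kj},\qquad\lambda_{ij}=\frac{\exp(u_{ij})}{1+\xi_i},\qquad|u_{ij}|\le3M_G\alpha.
\end{equation}
For a vector $v$ write $v(I)=\sum_{i\in I}v_i$, and put $\chi(I)=\mu(I)(1-\mu(I))$. On vectors with zero sum, we use the norm
\[
\|e\|_\mu=\max_{\emptyset\ne I\subsetneq[n]}\frac{e(I)}{\chi(I)}.
\]
Taking singletons and their complements shows that $\|\xi\|_\infty\le\|e\|_\mu$. The next proof uses level sets in the manner of Lov\'asz and Simonovits \cite{ls}. The gap between distinct values $\mu(I)$ and $\nu(J)$ also appears in the analysis of unperturbed Sinkhorn scaling \cite{wang}.

\begin{lemma}\label{lem:contract}
There are $c_0,\kappa_0>0$, depending only on $\mu,\nu,M_G$, such that $\|e\|_\mu\le\kappa\le\kappa_0$ and $\alpha\le c_0\kappa$ imply $\|e^+\|_\mu\le\kappa/(1+c_0\kappa)$.
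\end{lemma}

\begin{proof}
All constants in this proof depend only on $\mu,\nu,M_G$. Fix $I$, and put
\[
b_{ik}=\sum_j\frac{w_{ij}w_{kj}}{\nu_j},\qquad\Phi=\sum_{i\in I,\,k\notin I}b_{ik}.
\]
By \eqref{eq:onestep}, $w^+_{ij}-w_{ij}=Z_j^{-1}\sum_kw_{ij}w_{kj}(\lambda_{ij}-\lambda_{kj})$. When we sum over $i\in I$, the terms with $k\in I$ cancel. Also $\lambda_{ij}=1-\xi_i+O(\kappa^2+\alpha)$ and $Z_j/\nu_j=1+O(\kappa)$. Hence
\begin{equation}\label{eq:flux}
e^+(I)=e(I)+\sum_{i\in I,\,k\notin I}b_{ik}(\xi_k-\xi_i)+O(\kappa^2+\alpha)\Phi=\ip{\varphi}{e}+O(\kappa^2+\alpha)\Phi,
\end{equation}
where $\varphi_i=1-\mu_i^{-1}\sum_{k\notin I}b_{ik}$ for $i\in I$, and $\varphi_i=\mu_i^{-1}\sum_{k\in I}b_{ik}$ for $i\notin I$.

Let $p_i=(w\one)_i$. Then $\sum_kb_{ik}=p_i$, and $b_{ii}\ge p_i^2$ by Cauchy--Schwarz. For small $\kappa_0$ it follows that $\sum_{k\ne i}b_{ik}\le p_i-p_i^2\le\mu_i-\mu_i^2/2$. Thus $\varphi\in[0,1]^n$, and $\varphi_i\ge\mu_i/2$ on $I$. Moreover $\ip{\mu}{\varphi}=\mu(I)$ and $\sum_{i\in I}\mu_i(1-\varphi_i)=\Phi$. Using $(\varphi_i-\varphi_k)_+\le\varphi_i(1-\varphi_k)$, we obtain
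\begin{align*}
\ip{\varphi}{e}=\int_0^1e(\{\varphi>\tau\})\,d\tau
&\le\kappa\int_0^1\chi(\{\varphi>\tau\})\,d\tau=\kappa\sum_{i\ne k}\mu_i\mu_k(\varphi_i-\varphi_k)_+\\
&\le\kappa\Bigl(\chi(I)-\sum_i\mu_i^2\varphi_i(1-\varphi_i)\Bigr)\le\kappa\chi(I)-\tfrac12\mu_{\min}^2\kappa\Phi.
\end{align*}
For small $c_0$ and $\kappa_0$, the two expressions in \eqref{eq:flux} therefore give
\begin{equation}\label{eq:two}
e^+(I)\le e(I)+\Phi,\qquad e^+(I)\le\kappa\chi(I)-3c_0\kappa\Phi.
\end{equation}

It remains to bound $\Phi$ from below. Put $a_j=\sum_{i\in I}w_{ij}$ and $J=\{j:a_j\ge\nu_j/2\}$. Then
\[
|e(I)-(\nu(J)-\mu(I))|\le\sum_j\min\{a_j,\nu_j-a_j\}\le2\sum_j\frac{a_j(\nu_j-a_j)}{\nu_j}=2\Phi.
\]
The number $|\nu(J)-\mu(I)|$ belongs to a fixed finite set. For small $\kappa_0$ it is thus either zero or at least $2|e(I)|$. In both cases $|e(I)|\le2\Phi$. Now \eqref{eq:two} gives first $e^+(I)\le3\Phi$, and then $(1+c_0\kappa)e^+(I)\le\kappa\chi(I)$.
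\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feas}]
For $t\ge1$, let $L_t=-\sum_{ij}\mu_i\nu_j\log w^t_{ij}\ge0$. In \eqref{eq:onestep} we have $\sum_jZ_j\le\exp(3M_G\alpha_t)$. The inequalities of Jensen and Pinsker give
\[
L_{t+1}-L_t\le\sum_i\mu_i\log(1+\xi_i)+3M_G\alpha_t+\log\sum_jZ_j\le-\tfrac12\|e^t\|_1^2+6M_G\alpha_t.
\]
Since $\alpha_t\to0$, this forces $\liminf_t\|e^t\|_1=0$. We can thus choose $T$ arbitrarily large with $\|e^T\|_\mu\le\kappa_0$. Put $\kappa_t=\kappa_0(T/t)^\beta$ for $t\ge T$. If $T$ is large enough, then for all $t\ge T$,
\[
\alpha_t\le c_0\kappa_t,\qquad\kappa_{t+1}^{-1}-\kappa_t^{-1}\le(\kappa_0T^\beta)^{-1}\le c_0.
\]
Lemma~\ref{lem:contract} gives $\|e^t\|_\mu\le\kappa_t$ by induction. By \eqref{eq:onestep} and the sentence preceding it, both logarithmic ratios are $O(\|\xi\|_\infty+\alpha_t)=O(t^{-\beta})$.
\end{proof}

\subsection{The Feasible Curve}

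The following is an acyclic-flow estimate; compare \cite[Lemma 3.6]{wang}.

\begin{lemma}\label{lem:scaling}
Every positive $w\in\cC_2$ satisfies $\|\Pi(w)-w\|_1\le\frac{n+m}2\|w\one-\mu\|_1$.
\end{lemma}

\begin{proof}
Write $\Pi(w)_{ij}=w_{ij}\exp(a_i+b_j)$ and $U=\Pi(w)-w$. Send $|U_{ij}|$ units from row $i$ to column $j$ if $U_{ij}>0$, and in the opposite direction if $U_{ij}<0$. Give row $i$ the height $a_i$ and column $j$ the height $-b_j$. Every arc goes strictly downhill, so the flow is acyclic. Its net outflow is $\mu_i-(w\one)_i$ at row $i$ and zero at each column. It therefore splits into paths of total weight $\frac12\|w\one-\mu\|_1$, each with fewer than $n+m$ arcs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shadow}]
Map each positive $x\in\cC$ to the Euclidean projection of $\log x$ onto $\cT$. This map is a bijection onto $\cT$ by Sinkhorn's theorem, and its derivative on $\cT$ is positive definite. Hence $\Pi$ is smooth, and $x(s)$ is continuous and piecewise smooth.

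The matrix $r=-\dot x/x$ satisfies $x\odot r\in\cT$ and $r-g\in\cT^\perp$. These conditions say that $r=P_xg$. For $s\ge s_1$ we deduce
\begin{equation}\label{eq:speed}
\|\dot x\|_1\le\|r\|_x\le\|g\|_\infty\le2M_G.
\end{equation}
By \eqref{eq:cross}, $x(s_t)=\Pi(w^t)$. Lemma~\ref{lem:scaling}, Proposition~\ref{prop:feas} and \eqref{eq:speed} show that, for $s\in[s_t,s_{t+1})$, both $w^t$ and $\pi^{t+1}$ are within $O(t^{-\beta})$ of $x(s)$. So $g(s)-\nabla F(x(s))=O(t^{-\beta})$ on this interval. Finally, put $\beta_0=\min\{\beta,2/3\}$. Then $s_{t+1}=O(t^{1-\beta_0})$ and $(1-\beta_0)(1+\gamma)=\beta_0\le\beta$, so $t^{-\beta}=O(s_{t+1}^{-1-\gamma})$.
\end{proof}

\subsection{Convergence of the Curve}

The next proof compares $x$ with finitely many linear systems, as in the error bounds of Luo and Tseng \cite{luotseng}.

\begin{lemma}\label{lem:loj}
There are a finite nonempty set $\mathcal V\subset\mathbb R$ and a constant $C$ such that every positive $x\in\cC$ satisfies $\operatorname{dist}(F(x),\mathcal V)\le C\|P_x\nabla F(x)\|_x^{4/3}$.
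\end{lemma}

\begin{proof}
For each set $J$ of entries, consider the following linear system in $(y,v)$:
\[
y\one=\mu,\quad y^\top\one=\nu,\quad v-\nabla F(y)\in\cT^\perp,\quad y=0\text{ on }J,\quad v=0\text{ off }J.
\]
Two solutions of the same system satisfy $F(y')-F(y)=\frac12\ip{v+v'}{y'-y}=0$. So the set $\mathcal V$ of values $F(y)$ at solutions is finite. It is nonempty, by the KKT conditions at a minimizer of \eqref{eq:gw}.

Put $u=P_x\nabla F(x)$, $\varepsilon=\|u\|_x^{2/3}$ and $J=\{(i,j):x_{ij}\le\varepsilon\}$. Since $x_{ij}u_{ij}^2\le\varepsilon^3$, we have $|u_{ij}|\le\varepsilon$ off $J$, and $x_{ij}|u_{ij}|\le\varepsilon^2$ on $J$. Thus $(x,u)$ solves the system for $J$ with residual $O(\varepsilon)$. An inconsistent linear system has residual bounded away from zero. For a consistent one, the distance to the solution set is at most a constant times the residual. There are finitely many systems, so for $\varepsilon$ below a fixed threshold there is a solution with $\|x-y\|_F=O(\varepsilon)$. Then
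\[
F(x)-F(y)=\ip{u}{x-y}+O(\varepsilon^2)=\sum_{(i,j)\in J}x_{ij}u_{ij}+O(\varepsilon^2)=O(\varepsilon^2).
\]
For $\varepsilon$ above the threshold, the claim holds because $F$ is bounded on $\cC$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
By \eqref{eq:flow} and the orthogonality of $P_x$,
\[
\frac{d}{ds}F(x)=-\tfrac12\sigma^2-\tfrac12\|r\|_x^2+\tfrac12\|P_x(g-\nabla F(x))\|_x^2\le-\tfrac12(\sigma^2+\|r\|_x^2)+\tfrac12\eta^2.
\]
Since $\eta^2$ is integrable and $F$ is bounded on $\cC$, $F(x(s))$ has a limit $F_\infty$. The function
\[
\cE(s)=F(x(s))-F_\infty+\tfrac12\int_s^\infty\eta^2
\]
decreases to zero, with $\dot\cE\le-\frac12(\sigma^2+\|r\|_x^2)$. In particular $\liminf\sigma=0$, so $F_\infty\in\mathcal V$. For large $s$, $F_\infty$ is the point of $\mathcal V$ nearest to $F(x(s))$, and Lemma~\ref{lem:loj} gives $|F(x)-F_\infty|\le C\sigma^{4/3}$.

Let $C_*$ be a large constant. Whenever $s$ is large and $\cE(s)\ge C_*s^{-1-\gamma}$, we have $F(x)-F_\infty\ge\cE/2$. Then, for some $c>0$ independent of $C_*$,
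\[
\dot\cE\le-c\,\cE^{3/2}\le-c\,C_*^{3/2}s^{-2-\gamma}\le\frac d{ds}\bigl(C_*s^{-1-\gamma}\bigr).
\]
The middle inequality uses $\gamma\le1$. Choose $C_*$ so large that $\cE(s)\le C_*s^{-1-\gamma}$ also holds at the start of this range of $s$. This bound then persists, which proves the first estimate.

Cauchy--Schwarz gives $\int_s^{2s}\|r\|_x=O(s^{-\gamma/2})$. Summing over dyadic intervals gives the same bound for $\int_s^\infty\|r\|_x$. Since $\|\frac d{ds}\sqrt x\|_F=\frac12\|r\|_x$, the curve converges to some $\bar x\in\cC$ and the second estimate holds.

Stationarity follows by a standard averaging argument for mirror flows (see \cite{abb,chenfanso}). For $y\in\cC$, the function $\ip{y-\bar x}{\log x(s)}$ is bounded above: its terms on the support of $\bar x$ converge, and its other terms are nonpositive. Its derivative $-\ip{y-\bar x}{g}$ tends to $-\ip{y-\bar x}{\nabla F(\bar x)}$. This limit must be nonpositive, so $\bar x\in\cX$.
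\end{proof}

\subsection{The Sharp Rate}

We need a convex set adapted to a hyperplane arrangement. The idea is related to the boundedness of successive projections onto finitely many affine subspaces \cite{adw,meshulam}, and to invariant regions for reaction networks \cite{cnp}.

\begin{lemma}\label{lem:body}
Let $\mathcal B$ be a finite subset of a Euclidean space $V$ with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. There is a compact convex set $K\ni0$ with the following property. If $y\in K$, $\zeta$ lies in the normal cone of $K$ at $y$, and $b\in\mathcal B$ satisfies $(b,\zeta)>0$, then $(b,y)\ge1$.
\end{lemma}

\begin{proof}
Let $q=\dim V$. Let $\mathcal L$ be the finite family of intersections of subspaces $b^\perp$ with $b\in\mathcal B$, including $V$ itself. Write $y_L$ for the orthogonal projection of $y$ onto $L$. Choose $a_-,a_+>0$ such that $|b|\le a_+$, and $|b_L|\ge a_-$ whenever $b_L\ne0$, for all $b\in\mathcal B$ and $L\in\mathcal L$. Choose positive numbers $h_q,h_{q-1},\dots,h_1$, in this order, so that
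\[
a_-h_k\ge1+a_+(h_{k+1}^2+\dots+h_q^2)^{1/2}.
\]
Define
\[
K=\{y\in V:|y_L|^2\le h_1^2+\dots+h_{\dim L}^2\text{ for all nonzero }L\in\mathcal L\}.
\]
The origin satisfies all constraints strictly. Hence the normal cone at $y$ is generated by the vectors $y_L$ for the active constraints. If $(b,\zeta)>0$, then $(b,y_L)>0$ for some active $L$. Put $k=\dim L$ and $L'=L\cap b^\perp$. Then $L'\in\mathcal L$ has dimension $k-1$, so
\[
\frac{(b,y_L)^2}{|b_L|^2}=|y_L|^2-|y_{L'}|^2\ge h_k^2,\qquad|y-y_L|^2=|y|^2-|y_L|^2\le h_{k+1}^2+\dots+h_q^2.
\]
Therefore $(b,y)\ge a_-h_k-a_+|y-y_L|\ge1$.
\end{proof}

A \emph{cycle} is a matrix whose nonzero entries alternate between $1$ and $-1$ along a simple cycle of the complete bipartite graph on the rows and columns. There are finitely many cycles $c$. Each lies in $\cT$ and has $\|c\|_1\le n+m$. Splitting a circulation into directed cycles gives every $v\in\cT$ a \emph{conformal decomposition}
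\begin{equation}\label{eq:conformal}
v=\sum_c\lambda_cc,\qquad0<\lambda_c\le c_{ij}v_{ij}\quad\text{whenever }c_{ij}\ne0,
\end{equation}
where the sum runs over a subset of the cycles.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $S$ be the support of $\bar x$, and let $\cT_S$ consist of the elements of $\cT$ supported in $S$. Write $Q=-2G$ and $\bar g=Q\bar x=\nabla F(\bar x)$. Stationarity gives $\bar g\perp\cT_S$. Define the space of flat directions and an inner product on it by
\[
V=\{u\in\cT_S:Qu\perp\cT_S\},\qquad(u,u')=\sum_{(i,j)\in S}u_{ij}u'_{ij}/\bar x_{ij}.
\]
Define $z(s)\in V$ and a linear map $B:\cT\to V$ by requiring, for all $u\in V$,
\[
(z,u)=\sum_{(i,j)\in S}u_{ij}\log(x_{ij}/\bar x_{ij}),\qquad(Bv,u)=\ip{Qv}{u}.
\]
Then $z\to0$. Since $(\dot z,u)=-\ip{g}{u}$ and $\bar g\perp V$,
\begin{equation}\label{eq:zdot}
\dot z=-B(x-\bar x)+O(\eta).
\end{equation}

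\emph{Step 1: $x-\bar x=z+O(s^{-\gamma})$.}
Let $\omega$ be the Euclidean projection of $Q(x-\bar x)$ onto $\cT_S$. It is also the projection of $\nabla F(x)$, and hence of $P_x\nabla F(x)$. Since $x$ is bounded below on $S$, we have $\|\omega\|_F\le C\sigma$. Also $\|\dot\omega\|_F\le C\|r\|_x$ and $\omega\to0$. By Proposition~\ref{prop:conv},
\[
\|\omega(s)\|_F^2\le C\int_s^\infty\sigma\|r\|_x=O(s^{-1-\gamma})=O(s^{-2\gamma}).
\]
The same proposition shows that the entries of $x$ off $S$, and also $\|x-\bar x\|_F^2$, are $O(s^{-\gamma})$. Thus $x-\bar x\in\cT$ satisfies the linear equations defining $V$ up to $O(s^{-\gamma})$. So $x-\bar x=z'+O(s^{-\gamma})$ for some $z'\in V$. On $S$ we have $\log(x/\bar x)=(x-\bar x)/\bar x+O(s^{-\gamma})$, which gives $z=z'+O(s^{-\gamma})$.

\emph{Step 2: cycles that change the objective to first order are negligible.}
Take a KKT slack $\bar r\ge0$, with $\bar r-\bar g\in\cT^\perp$ and $\bar r=0$ on $S$. We claim that $\ip{\bar r}{x(s)}$ decays exponentially. Decompose $x-\bar x$ as in \eqref{eq:conformal}. Each cycle that occurs is nonnegative off $S$, and
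\[
\ip{\bar r}{x}=\ip{\bar g}{x-\bar x}=\sum_c\lambda_c\ip{c}{\bar g}.
\]
Let $c$ be any cycle that is nonnegative off $S$ and has $\ip c{\bar g}>0$. Then $s^{-1}\ip c{\log x(s)}\to-\ip c{\bar g}<0$, while the terms on $S$ stay bounded. Hence the smallest $x_{ij}(s)$ with $c_{ij}=1$ and $(i,j)\notin S$ decays exponentially. This entry bounds $\lambda_c$, and the claim follows.

If $\bar r_{ij}>0$, then $x_{ij}$ decays exponentially, and so does $|\dot x_{ij}|\le\sqrt{x_{ij}}\|r\|_x$. Every cycle with $\ip c{\bar g}=\ip c{\bar r}\ne0$ passes through such an entry.

\emph{Step 3: a sign inequality.}
Fix a large time $\tau$, put $\delta=6\tau^{-\gamma}\le1$, and consider $s\ge\tau$. All constants below are independent of $\tau$. Let
\[
v=\dot x+\delta(x-\bar x)=x\odot\bigl(-r+\delta(1-\bar x/x)\bigr)\in\cT,
\]
and decompose $v$ as in \eqref{eq:conformal}. For large $\tau$ we have $\|1-\bar x/x\|_\infty\le1$. So each cycle $c$ that occurs satisfies $c_{ij}r_{ij}\le\delta|c_{ij}|$ in every entry, and
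\[
\ip cg=\ip cr\le(n+m)\delta.
\]
By Step 1, $g=\bar g+Qz+O(s^{-\gamma})$. Hence there is $C_1>0$ such that
\begin{equation}\label{eq:neutral}
(Bc,z)\le C_1\delta\qquad\text{for each occurring cycle with }\ip c{\bar g}=0.
\end{equation}
Take $K$ from Lemma~\ref{lem:body} for $\mathcal B=\{Bc:c\text{ a cycle}\}$. Let $\zeta$ be $z$ minus its projection onto $C_1\delta K$. If $(Bc,\zeta)>0$, the lemma gives $(Bc,z)\ge(Bc,\zeta)+C_1\delta>C_1\delta$. So the cycles in \eqref{eq:neutral} have $(Bc,\zeta)\le0$. By Step 2, the remaining cycles have exponentially small weights $\lambda_c$. Since $|\zeta|\le|z|$ is bounded, we conclude that
\begin{equation}\label{eq:sign}
(\zeta,Bv)\le C\eta^2.
\end{equation}

\emph{Step 4: contraction.}
Put $Z(\tau)=\sup_{s\ge\tau}|z(s)|$, abbreviated to $Z$, and
\[
\Psi=\tfrac12|\zeta|^2=\tfrac12\operatorname{dist}(z,C_1\delta K)^2,\qquad W=(\zeta,B(x-\bar x)).
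\]
By \eqref{eq:zdot},
\begin{equation}\label{eq:Psi}
\dot\Psi=(\zeta,\dot z)=-W+O(\eta Z).
\end{equation}
The identity minus a convex projection is firmly nonexpansive. Hence $\zeta$ is locally Lipschitz and $(\dot\zeta,\dot z)\ge|\dot\zeta|^2$. Together with \eqref{eq:zdot} and \eqref{eq:sign}, this gives
\[
\dot W+\delta W=(\dot\zeta,B(x-\bar x))+(\zeta,Bv)\le-|\dot\zeta|^2+C\eta|\dot\zeta|+C\eta^2\le C\eta^2.
\]
By \eqref{eq:Psi}, it follows that $\frac d{ds}(W-\delta\Psi)\le C(\eta^2+\delta\eta Z)$.

Since $1/\tau\le\delta$, we have $\eta\le C\delta^2$ on $[\tau,\infty)$ and $\int_\tau^\infty\eta\le C\delta$. Both $W$ and $\Psi$ tend to zero. Integrating from $s$ to infinity therefore gives $W\ge\delta\Psi-C\delta^2(\delta+Z)$. Substituting into \eqref{eq:Psi} yields
\[
\dot\Psi\le-\delta\Psi+C\delta^2(\delta+Z)\qquad(s\ge\tau).
\]
Now $\delta\tau\ge6$. For $s\ge2\tau$, the inequalities of Gr\"onwall and Young give
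\[
|\zeta(s)|^2\le\exp(-6)Z^2+C\delta(\delta+Z)\le\tfrac1{16}Z^2+C\delta^2.
\]
As $|z|\le|\zeta|+C\delta$, we have proved that $Z(2\tau)\le\frac14Z(\tau)+C\tau^{-\gamma}$ for all large $\tau$. Since $2^\gamma/4\le1/2$, the quantity $\tau^\gamma Z(\tau)$ stays bounded under repeated doubling of $\tau$. The function $Z$ is nonincreasing, so $Z(\tau)=O(\tau^{-\gamma})$. Step 1 completes the proof.
\end{proof}

\subsection{Corrected Residual Estimates}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
We use the Lyapunov function of \cite[Proposition 5]{zu}, but estimate its two asymmetry terms together. Put
\[
f(\pi,w)=-\ip\pi{G(w)},\qquad\Lambda_t=f(\pi^t,w^t)+\rho_tD_h(\pi^t,w^t),\qquad A(\pi,w)=D_h(\pi,w)-D_h(w,\pi).
\]
For $t\ge1$, the Bregman three-point identity applied to the two half-steps gives
\begin{align*}
f(\pi^t,w^t)-f(\pi^{t+1},w^t)&=\rho_t\bigl[D_h(\pi^t,\pi^{t+1})+D_h(\pi^{t+1},w^t)-D_h(\pi^t,w^t)\bigr],\\
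f(\pi^{t+1},w^t)-f(\pi^{t+1},w^{t+1})&=\rho_t\bigl[D_h(w^t,w^{t+1})+D_h(w^{t+1},\pi^{t+1})-D_h(w^t,\pi^{t+1})\bigr].
\end{align*}
Adding them and dropping $D_h(\pi^t,\pi^{t+1})\ge0$, we get
\[
\Lambda_t-\Lambda_{t+1}\ge\rho_t\bigl[D_h(w^t,w^{t+1})+A(\pi^{t+1},w^t)-A(\pi^{t+1},w^{t+1})\bigr]-(\rho_{t+1}-\rho_t)D_h(\pi^{t+1},w^{t+1}).
\]
By Proposition~\ref{prop:feas}, $D_h(\pi^{t+1},w^{t+1})=O(t^{-2\beta})$. The gradient $\nabla_wA(\pi,w)=\log(\pi/w)-\pi/w+1$ is also $O(t^{-2\beta})$ for $\pi=\pi^{t+1}$ and $w$ on the segment $[w^t,w^{t+1}]$. By the inequalities of Pinsker and Young,
\[
|A(\pi^{t+1},w^t)-A(\pi^{t+1},w^{t+1})|\le Ct^{-2\beta}\|w^{t+1}-w^t\|_1\le\tfrac12D_h(w^t,w^{t+1})+Ct^{-4\beta}.
\]
The scalar inequality $\min\{a,b\}\log^2(a/b)\le2(a\log(a/b)-a+b)$ and Proposition~\ref{prop:feas} give $\|R_t\|_{M_t}^2\le4\rho_t^2D_h(w^t,w^{t+1})+Ct^{-2\beta}$. Altogether,
\[
\alpha_t\|R_t\|_{M_t}^2\le8(\Lambda_t-\Lambda_{t+1})+C(\rho_{t+1}-\rho_t)t^{-2\beta}+Ct^{\beta'-4\beta}.
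\]
Sum over $t\ge T$. Propositions~\ref{prop:feas}--\ref{prop:conv} give $\Lambda_t-F(\bar x)=O(s_t^{-1-\gamma}+t^{\beta'-2\beta})$, which controls the telescoping term. Since $\rho_t$ is nondecreasing and $2\beta>1\ge\beta'$, summation over dyadic blocks bounds the other two terms by $O(T^{\beta'-2\beta})$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

Throughout this subsection, the instance is that of Section~\ref{sec:lower}.

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Choose $i\in\{1,2\}$ with $\bar x_{i1}>0$. Then also $\bar x_{i2}>0$. All entries of $D_X$ are at least $1$, so the row step gives, for $t\ge1$,
\[
\log\frac{\pi^{t+1}_{i1}}{\pi^{t+1}_{i2}}-\log\frac{w^t_{i1}}{w^t_{i2}}=\alpha_t(D_Xw^t\one)_i\ge\alpha_t.
\]
The left side is $O(d_t)$, so $\alpha_t=O(d_t)$.

The logarithm of the $i$th row normalizer is
\[
p_i:=\log\Bigl(3\sum_jw^t_{ij}\exp(\alpha_tG_{ij}(w^t))\Bigr)=3e^t_i+3\alpha_t\sum_j\bar x_{ij}G_{ij}(\bar x)+O(\alpha_td_t+\|e^t\|_1^2).
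\]
By \eqref{eq:segment}, $3\sum_j\bar x_{ij}G_{ij}(\bar x)$ equals $-\frac16-7y$ for $i=1$ and $\frac{11}6+y$ for $i=3$. Hence
\[
p_1-p_3=3(e^t_1-e^t_3)-(2+8y)\alpha_t+O(\alpha_td_t+\|e^t\|_1^2).
\]
Let $U_0=E_{11}-E_{31}$ if $y<1/6$, and $U_0=E_{11}-E_{31}-U_1$ if $y=1/6$. In both cases $U_0$ is supported in the support $S$ of $\bar x$. It has row sums $(1,0,-1)$ and zero column sums, and $\ip{U_0}{G(\bar x)}=-1-2y$. Put
\[
\ell_t=\sum_{(i,j)\in S}(U_0)_{ij}\log(w^t_{ij}/\bar x_{ij})=O(d_t).
\]
The column normalizers cancel in $\ell_{t+1}-\ell_t$, so
\begin{align*}
\ell_{t+1}-\ell_t&=-(2+4y)\alpha_t-(p_1-p_3)+O(\alpha_td_t)\\
&=4y\alpha_t-3(e^t_1-e^t_3)+O(\alpha_td_t+\|e^t\|_1^2).
\end{align*}
Multiplying by $\alpha_t$ and using \eqref{eq:theta} gives \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
By \eqref{eq:theta} and Proposition~\ref{prop:feas}, the increments of $\theta_t$ are $O(t^{-2\beta})$, so $\theta_t$ converges. This excludes $y=0$ and $y=1/6$, where $\theta_t$ would tend to $+\infty$ and $-\infty$, respectively.

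By \eqref{eq:flow} and \eqref{eq:cycles}, $\frac d{ds}\ip{U_3}{\log x}\to-4/3$. The entries $x_{31},x_{21},x_{23}$ have positive limits, so $x_{33}(s)=O(\exp(-s))$. For large $t$ we also get
\[
\Delta(w^t)\ge-\ip{U_3}{\log w^t}=-\ip{U_3}{\log x(s_t)}\ge s_t.
\]

Next, $\frac d{ds}\ip{U_2}{\log x}=-2x_{13}+O(s^{-1-\gamma})$, and $x_{12},x_{22},x_{23}$ have positive limits. Hence $\log x_{13}(s)+2\int_0^sx_{13}$ converges. In terms of $H(s)=\exp(2\int_0^sx_{13})$, this says that $\dot H$ has a finite positive limit. Thus $x_{13}=\dot H/(2H)\sim1/(2s)$. Since $w^t-x(s_t)=o(1/s_t)$, we obtain $w^t_{13}\sim w^{t+1}_{13}\sim1/(2s_t)$ and $w^t_{33}=o(1/s_t)$.

Finally, \eqref{eq:cross} and \eqref{eq:cycles} give $\ip{U_2}{R_t}=2(w^t_{13}-w^t_{33})\sim1/s_t$. Cauchy--Schwarz on the four entries of $U_2$ gives $\ip{U_2}{R_t}^2\le(2+o(1))s_t\|R_t\|_{M_t}^2$. Hence $\|R_t\|_{M_t}^2=\Omega(s_t^{-3})$.
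\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If the steps are nonincreasing and $d_t\to0$, Abel summation gives, for $T'>T$,
\begin{equation}\label{eq:abel}
\Bigl|\sum_{t=T}^{T'-1}\alpha_t(\ell_{t+1}-\ell_t)\Bigr|\le2\alpha_T\sup_{t\ge T}|\ell_t|=o(\alpha_T).
\end{equation}
If moreover $0<y<1/6$, then $\theta_t$ has a finite limit $\bar\theta$, and $|\theta_t-\bar\theta|=O(d_t)$.

\textbf{(1)} Suppose that $d_t=o(t^{-1/3})$ for $\bar x=\bar x(y)$. Both $\alpha_t$ and $\|e^t\|_1$ are $O(d_t)$.

If $y=0$, the error term in \eqref{eq:drift} is $O(d_t^3)=o(1/t)$. Summing and using \eqref{eq:abel} gives $\theta_t=o(\log t)$. But $\theta_t=-\log w^t_{21}+O(1)\ge\frac13\log t-O(1)$, which is a contradiction.

So $y>0$. For large $t$, Young's inequality bounds the error term in \eqref{eq:drift} by $2y\alpha_t^2+Cd_t^4$. Since $\sum_{t\ge T}d_t^4=o(T^{-1/3})$, we obtain
\[
3(\theta_{T'}-\theta_T)\ge2y\sum_{t=T}^{T'-1}\alpha_t^2-o(T^{-1/3}),\qquad\text{uniformly in }T'>T.
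\]
In particular $\theta_t$ is bounded below, which excludes $y=1/6$. The left side is therefore $o(T^{-1/3})$. Taking $T'=2T$ gives $T\alpha_{2T}^2=o(T^{-1/3})$. By monotonicity, $\alpha_t=o(t^{-2/3})$.

By \eqref{eq:cross} and \eqref{eq:cycles}, the increments of $\ip{U_2}{\log w^t}$ are now $O(\alpha_td_t)=o(1/t)$. So $\ip{U_2}{\log w^t}=o(\log t)$. However,
\[
\ip{U_2}{\log w^t}=\log w^t_{13}+O(1)\le-\tfrac13\log t+O(1).
\]
This contradiction proves part 1.

\textbf{(2)} Here $s_t\asymp t^{1-\beta}$. Proposition~\ref{prop:slow} gives $0<y<1/6$, the residual bound, and $d_t\ge w^t_{13}=\Omega(t^{-(1-\beta)})$. Since $\|e^t\|_1=O(\alpha_t)$, summing \eqref{eq:drift} and using \eqref{eq:abel} gives
\[
3(\bar\theta-\theta_T)=(4y+o(1))\sum_{t\ge T}\alpha_t^2+o(\alpha_T)\asymp T^{1-2\beta}.
\]
So $d_t=\Omega(t^{-(2\beta-1)})$ as well. Corollary~\ref{cor:rates} gives the matching upper bound.

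\textbf{(3)} Proposition~\ref{prop:slow} and the guard \eqref{eq:guard} give $s_t\le\Delta(w^t)=O(\log t)$ for large $t$. The same proposition then gives $d_t=\Omega(1/\log t)$ and $\|R_t\|_{M_t}^2=\Omega(1/\log^3t)$. Corollary~\ref{cor:rates} gives the matching upper bound on $d_t$.
\end{proof}

\end{document}
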